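\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\tau_{\mathrm{safe}}}
\newcommand{\intr}{\operatorname{int}}

\begin{document}

\title{Two-Clock Barrier Certificates for Constrained Occupation Times:\\ Completeness and the Optimal Convergence Exponent\\ for Polynomial Systems with Transversal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
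\maketitle

\begin{abstract}
We study the probability that the solution of a stochastic differential equation (SDE) spends at least $K$ time units in a target set before a horizon $H>K$ and before leaving a safe set. Xue and Ong gave three sufficient barrier conditions for bounding this probability. We place all three in one convex family, whose members depend on the times spent inside and outside the target, and we determine how accurate that family is. Suppose that the SDE is polynomial, that each of the two sets is defined by one polynomial inequality, and that the noise has a nonzero normal component on both boundaries. The noise may be degenerate elsewhere. Then sum-of-squares programs of degree $d$ enclose the probability in an interval of length $O(d^{-1+\eta})$ for every $\eta>0$, uniformly in the initial state. If the noise is also nondegenerate on a connected open part of the safe set that contains the initial state and meets the boundary of the target, then every polynomial certificate of degree $d$ in the family has error at least $c/d$. The exponent $1$ is therefore optimal. The proof of the rate uses an arcsine-type bound on the density of the occupation time.
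\end{abstract}

\section{Introduction}

Barrier certificates prove probabilistic properties of an SDE through inequalities on an auxiliary function \cite{Kushner,PJP}. They were designed for properties decided by one event, such as leaving a safe region. Some tasks are completed by accumulation instead. A drone that recharges above a pad in gusty wind may drift off the pad many times. What matters is whether it collects enough charging time before a deadline and before a collision.

Xue and Ong \cite{XO} formalized such tasks through the constrained occupation time. They gave one barrier condition that bounds the success probability from above and two that bound it from below, and they left open how conservative these conditions are. The loss can be total. On their own two benchmark systems there are initial states at which the upper condition, or the first lower condition, certifies nothing for any barrier function and any parameters (Section~\ref{sec:ex}).

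We remove this conservativeness by letting the certificate depend on two clocks, which record the time spent inside and outside the target. Our results are as follows.
\begin{itemize}
\item \textbf{Soundness and Completeness.} Two-clock barriers are sound under the hypotheses of \cite{XO} and reproduce every bound given by its three theorems. For smooth coefficients and arbitrary safe and target sets, polynomial barriers are exact in the limit, up to the probability of explicitly described borderline paths (Theorems~\ref{thm:sound} and~\ref{thm:complete}).
\item \textbf{Convergence Rate (Main Result).} For polynomial data with noise transversal to the two boundaries (Assumption~\ref{as:1}), the upper and lower sum-of-squares (SOS) bounds of degree $d$ differ by $O(d^{-1+\eta})$ for every $\eta>0$ (Theorem~\ref{thm:rate}). The degree includes the SOS multipliers, and the exponent does not depend on the dimension.
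\item \textbf{Optimality.} For every such system that also satisfies a local ellipticity condition (Assumption~\ref{as:2}), each polynomial two-clock barrier of degree $d$ has error at least $c/d$ (Theorem~\ref{thm:lower}).
\end{itemize}
Both benchmark systems of \cite{XO} have degenerate noise, and both satisfy the two assumptions.

\subsection*{Related Work}

\noindent\textbf{Discrete-Time Systems.}
Xue, Wang and Ong \cite{XWO} bound the probability of repeated safe visits with multiplicative barriers on the original state space. Certificates with an explicit visit counter appear in \cite{WBZO}. Our clocks are a continuous-time version of such a counter.

\noindent\textbf{Continuous-Time Systems.}
Xue proved completeness of polynomial barriers and of the associated SOS hierarchies for infinite-horizon reach-avoid problems under regularity assumptions \cite{XueRA}, and for finite-horizon safety under uniform ellipticity \cite{XueFH}. Complete measurable certificates for almost-sure temporal specifications are given in \cite{KMMS}, where occupation-time requirements are listed as future work. For the exit location of an elliptic diffusion, convergence of the moment-SOS hierarchy is proved in \cite{HJV}, and rates are proved in \cite{STL,ST}. We follow the general plan of the last two papers: approximate a value function by a polynomial, add a margin, and certify positivity. Treating a running integral as a state variable is standard in option pricing \cite{FT,LPZ}.

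\noindent\textbf{Occupation Laws and Positivity Certificates.}
The arcsine law is due to L\'evy \cite{Levy}. See \cite{SS} for one-dimensional diffusions and \cite{DS} for absolute continuity of occupation laws. Our SOS lemma combines three known devices: subtracting large multiples of violated constraints \cite{NS}, approximating smooth square roots \cite{BR}, and absorbing a remainder of small coefficient norm \cite{dKV,GdKV}.

\noindent\textbf{Differences from Current Work.}
The converse theorems and rates above do not cover occupation times, and those for polynomial certificates rely on a classical solution of a Kolmogorov equation. Here that equation has a coefficient that jumps across the boundary of the target. It has no diffusion in the clock variables and may be degenerate in the state. We therefore work with derivatives of the stochastic flow and with a density bound for the occupation time (Theorem~\ref{thm:arcsine}). The jump also causes the lower bound $c/d$, in contrast with the superpolynomial convergence for exit location from a ball \cite{ST}.

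\noindent\textbf{Organization.}
Section~\ref{sec:pre} fixes the setting and the tools we quote. The results are stated in Section~\ref{sec:main} and compared with \cite{XO} in Section~\ref{sec:ex}. Section~\ref{sec:con} lists what remains open. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notations:} We write $\overline S$, $\intr S$, $\partial S$ and $1_S$ for the closure, interior, boundary and indicator of a set $S$, and $y^\pm=\max(\pm y,0)$. Degree means total degree. The positive constants $c,C$ may change from line to line. Filtrations satisfy the usual conditions.

\subsection{Problem Statement}

As in \cite{XO}, consider
\begin{equation}\label{eq:sde}
dX_t=f(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\X,
\end{equation}
with locally Lipschitz $f:\R^n\to\R^n$ and $\sigma:\R^n\to\R^{n\times m}$. The safe set $\X$ is open and bounded, and the target $\T\subset\X$ is compact and nonempty. With $\ts=\inf\{t:X_t\notin\X\}$, the constrained occupation time is
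\[
O(t)=\int_0^{t\wedge\ts}1_\T(X_s)\,ds .
\]

\begin{problem}
For $0<K<H$, certify upper and lower bounds on $p(x_0)=\PP_{x_0}(O(H)\ge K)$ to any prescribed accuracy, and determine the degree that this accuracy requires.
\end{problem}

Throughout, $J=H-K$. We leave out $K=H$, which is the problem of never leaving $\T$. The next two assumptions are in force only where stated.

\begin{assumption}[Polynomial data and transversal noise]\label{as:1}
The entries of $f$ and $\sigma$ are polynomials, and $\X=\{g>0\}$ and $\T=\{h\ge0\}$ for polynomials $g,h$. Moreover, $\sigma^\top\nabla g\ne0$ on $\{g=0\}$ and $\sigma^\top\nabla h\ne0$ on $\{h=0\}$.
\end{assumption}

In particular, $\partial\X=\{g=0\}$ and $\partial\T=\{h=0\}$ under Assumption~\ref{as:1}.

\begin{assumption}[Local ellipticity]\label{as:2}
The matrix $\sigma\sigma^\top$ is positive definite on a connected open set $U\subseteq\X$ that contains $x_0$ and meets $\partial\T$.
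\end{assumption}

\subsection{Infinitesimal Generator}

The generator of \eqref{eq:sde} is $\LL v=f\cdot\nabla_xv+\frac12\operatorname{Tr}(\sigma^\top\nabla_x^2v\,\sigma)$. Define the clocks $A_t=O(t)$ and $B_t=t-O(t)$, and let $Z_t=(X_t,A_t,B_t)$. For a $C^2$ function $v$ of $z=(x,a,b)$, put
\[
\A v=\LL v+1_\T(x)\,\partial_av+(1-1_\T(x))\,\partial_bv .
\]
It\^o's formula gives $\E v(Z_\theta)=v(Z_0)+\E\int_0^\theta\A v(Z_t)\,dt$ for every bounded stopping time $\theta\le\ts$.

\subsection{Tools from Stochastic Analysis and Approximation}

We use Tanaka's formula and the usual martingale inequalities \cite{RY}, together with the following facts.

\begin{proposition}\label{prop:tools}
\begin{enumerate}
\item[(a)] \textup{(Flows \cite{Kunita}.)} If $f,\sigma$ are smooth with compact support, the solution $X^x_s$ has a version that is smooth in $x$. It satisfies $\sup_x\E\sup_{s\le t}|\partial_x^\alpha X_s^x|^j<\infty$ for all $\alpha\neq0$ and all finite $j,t$.
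\item[(b)] \textup{(Khasminskii's lemma \cite{Khas}.)} Let $X$ be a Markov process, $\Phi\ge0$ and $t\le\infty$. If $\E_x\int_0^t\Phi(X_s)\,ds\le c$ for all $x$, then the $j$th moment of the integral is at most $j!\,c^j$.
\item[(c)] \textup{(Strong maximum principle and Hopf's lemma \cite{Friedman}.)} Let $f,\sigma$ be smooth and $\sigma\sigma^\top$ positive definite on the closure of a smooth bounded connected open set $U'$. The process killed on $\partial U'$ has a transition density that is continuous and positive on $(0,\infty)\times U'\times U'$. Its exit time and exit point have a joint density that is continuous and positive on $U'\times(0,\infty)\times\partial U'$, the first argument being the initial state.
\item[(d)] \textup{(Jackson's theorem \cite{BBL}.)} Let $D$ be a cube and $k\ge2$. For $F\in C^k(D)$ and $\ell\ge2$ there is a polynomial $P$ of degree at most $\ell$ with $\|F-P\|_{C^j(D)}\le C_{k,D}\,\ell^{\,j-k}\|F\|_{C^k(D)}$ for $j=0,1,2$.
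\end{enumerate}
\end{proposition}

\section{Complete Verification of Finite-time Constrained Occupation Time}\label{sec:main}

The task is a race: the clock $A$ must reach $K$ before $B$ exceeds $J$ and before the state leaves $\X$. In $Q=\overline\X\times[0,K]\times[0,J]$, consider the following sets and expressions:
\[
\begin{array}{ll}
S_1=\{z\in Q:x\in\T\}, & F_1[v]=-(\LL+\partial_a)v,\\
S_2=\{z\in Q:x\notin\intr\T\},\qquad & F_2[v]=-(\LL+\partial_b)v,\\
S_3=S_1\cap\{a=K\}, & F_3[v]=v-1,\\
S_4=S_2\cap\{b=J\}, & F_4[v]=v,\\
S_5=\{z\in Q:x\in\partial\X\}, & F_5[v]=v.
\end{array}
\]

\begin{definition}[Two-Clock Barriers]
A function $v\in C^2(Q)$ is an \emph{upper barrier} if $F_i[v]\ge0$ on $S_i$ for $i=1,\dots,5$. It is a \emph{lower barrier} if $F_i[v]\le0$ on $S_i$ for $i=1,\dots,5$.
\end{definition}

\begin{lemma}[Outcome of the Race]\label{lem:race}
Let $\tau=\ts\wedge\inf\{t:A_t\ge K\}\wedge\inf\{t:B_t>J\}$. Then $\tau\le H$. If $O(H)\ge K$ then $Z_\tau\in S_3$, and otherwise $Z_\tau\in S_4\cup S_5$.
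\end{lemma}

\begin{proof}
Since $A_H+B_H=K+J$, we have $\tau\le H$. If $A_\tau=K$, then $O(H)\ge K$ and the path visits the closed set $\T$ at times arbitrarily close to $\tau$, so $Z_\tau\in S_3$. Now let $A_\tau<K$. If $\tau=\ts$, then $Z_\tau\in S_5$ and $O(H)=A_\tau<K$. In the remaining case $B_\tau=J$ and $B_t>J$ for $t>\tau$. Then $X_\tau\notin\intr\T$, so $Z_\tau\in S_4$. Also $\tau=A_\tau+J<H$, so $B_H>J$ and $O(H)<K$.
\end{proof}

\subsection{Upper and Lower Bounds via Two-Clock Barriers}

For $x\in\X$, $a\in[0,K)$ and $b\in[0,J]$, let $u^*(x,a,b)=\PP_x(O(H-a-b)\ge K-a)$. Thus $p(x)=u^*(x,0,0)$.

\begin{theorem}[Soundness]\label{thm:sound}
Every upper barrier satisfies $v\ge u^*$, and every lower barrier satisfies $v\le u^*$.
\end{theorem}

\begin{proof}
An upper barrier has $\A v\le0$ on $Q$, so $v(x,0,0)\ge\E v(Z_\tau)\ge p(x)$ by Lemma~\ref{lem:race}. Starting the clocks at $(a,b)$ replaces $(K,J)$ by $(K-a,J-b)$ and gives the general case. For a lower barrier, reverse the inequalities.
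\end{proof}

The three theorems of \cite{XO} use a function $w\in C^2(\overline\X)$ and constants $\lambda>0$, $\beta$ and $M$. Their hypotheses imply, respectively:
\begin{itemize}
\item[(D)] $\beta\ge0$, $w\ge0$, $w\ge1$ on $\T$, and $\LL w+\lambda1_\T w\le\beta$ on $\X$;
\item[(A1)] $\beta\le0$, $\LL w-\lambda(1-1_\T)w\ge\beta$ on $\X$, and $\delta_1:=Me^{-\lambda J}<1$;
\item[(A2)] $\beta\ge0$, $\LL w+\lambda(2\cdot1_\T-1)w\ge\beta$ on $\X$, and $\delta_2:=Me^{\lambda(K-J)}<e^{\lambda K}$.
\end{itemize}
Conditions (A1) and (A2) also include $|w|\le M$, $w\le1$ on $\T$, and $\lambda w+\beta\le0$ on $\partial\X$. The bounds proved in \cite{XO} are the values at $(x_0,0,0)$ of
\begin{gather*}
v_{\rm D}=e^{-\lambda K}\Big(e^{\lambda a}w+\tfrac\beta\lambda\big(e^{\lambda H}-e^{\lambda(a+b)}\big)\Big),\qquad
v_{\rm A1}=\frac{e^{-\lambda b}w-|\beta|(H-a-b)-\delta_1}{1-\delta_1},\\
v_{\rm A2}=\frac{e^{\lambda(a-b)}w+\frac\beta\lambda\big(e^{-\lambda(a+b)}-e^{-\lambda K}\big)-\delta_2}{e^{\lambda K}-\delta_2}.
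\end{gather*}

\begin{proposition}\label{prop:embed}
Under \textup{(D)}, $v_{\rm D}$ is an upper barrier. Under \textup{(A1)} and \textup{(A2)}, respectively, $v_{\rm A1}$ and $v_{\rm A2}$ are lower barriers.
\end{proposition}

This proposition and the four theorems below are proved in the Appendix.

\subsection{Completeness for General Sets}

\noindent\textbf{Intuition for Theorem~\ref{thm:complete}.}
We blur the target, the safe set, the threshold and the horizon at a small scale, always in favor of success. The success probability of the blurred problem is smooth and is an upper barrier. Blurring against success gives a lower barrier after a small correction. In the limit, only borderline paths are misjudged. To describe them, let $\overline\tau=\inf\{t:X_t\notin\overline\X\}$ and
\[
O_-=\int_0^{H\wedge\ts}1_{\intr\T}(X_s)\,ds,\qquad O_+=\int_0^{H\wedge\overline\tau}1_\T(X_s)\,ds,
\]
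so that $O_-\le O(H)\le O_+$.

\begin{theorem}[Completeness]\label{thm:complete}
Let $f,\sigma$ be $C^\infty$. The infimum of $v(x_0,0,0)$ over polynomial upper barriers is at most $\PP_{x_0}(O_+\ge K)$. The supremum over polynomial lower barriers is at least $\PP_{x_0}(O_->K)$. In particular, if $O_-=O_+$ almost surely, both are equal to $p(x_0)$ for all but countably many $K\in(0,H)$.
\end{theorem}

\subsection{Convergence Rate of the SOS Bounds}

\noindent\textbf{Intuition for Theorem~\ref{thm:arcsine}.}
To obtain a rate at every $K$, we must show that $O(H)$ does not concentrate near $K$. After a normalization, $h(X_t)$ has unit variance rate on $\partial\T$. This is enough to compare it with Brownian motion, however the other coordinates behave.

\begin{theorem}[Arcsine Bound]\label{thm:arcsine}
Under Assumption~\ref{as:1} there is a constant $C$, depending only on $f,\sigma,g,h$ and $H$, such that
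\[
\PP_x\big(|O(H)-K|\le r\big)\le\frac{Cr}{\sqrt{K(H-K)}}
\qquad\text{for all }x\in\X\text{ and }0<2r<\min(K,H-K).
\]
Hence, on $(0,H)$, the law of $O(H)$ has a density bounded by a multiple of the arcsine density.
\end{theorem}

We now define the semidefinite programs. Fix $R$ with $|z|\le R$ on $Q$. Under Assumption~\ref{as:1}, $S_i$ is the set on which all members of a list $\mathbf q_i$ are nonnegative. Each list contains $g$, $a$, $K-a$, $b$, $J-b$ and $R^2-|z|^2$. For $i=1,\dots,5$, its remaining members are
\[
(h),\qquad(-h),\qquad(h,\ a-K),\qquad(-h,\ b-J),\qquad(-g).
\]
Let $\mathcal M_d(\mathbf q)$ be the set of polynomials $s_0+\sum_js_jq_j$ in which every $s_j$ is SOS and every summand has degree at most $d$. An upper (lower) \emph{SOS barrier of degree $d$} is a polynomial $v$ of degree at most $d$ such that $F_i[v]$ (respectively $-F_i[v]$) lies in $\mathcal M_d(\mathbf q_i)$ for all $i$. Let $\overline p_d$ be the infimum of $v(x_0,0,0)$ over the upper ones, and $\underline p_d$ the supremum over the lower ones. Both are values of semidefinite programs, and $\underline p_d\le p(x_0)\le\overline p_d$.

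\medskip
\noindent\textbf{Intuition for Theorem~\ref{thm:rate}.}
By Theorem~\ref{thm:arcsine}, blurring at scale $\eps$ costs about $\eps$. The blurred indicator of $\T$ has slope $1/\eps$, but only on a layer where the path spends time of order $\eps$. As a result, each derivative of the blurred value function costs only about a factor $1/\eps$. We prove this relative to the size of the functions involved, so it also holds for their square roots. Polynomials of degree slightly above $1/\eps$ then approximate both the barrier and its multipliers.

\begin{theorem}[Main Result]\label{thm:rate}
Let Assumption~\ref{as:1} hold and let $0<K<H$. For every $\eta>0$ there are $C$ and $d_0$ such that, for all $d\ge d_0$, there exist an upper SOS barrier $\overline v$ and a lower SOS barrier $\underline v$ of degree $d$ with
\[
\sup_{x\in\X}\big(\overline v(x,0,0)-\underline v(x,0,0)\big)\le C\,d^{-1+\eta}.
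\]
In particular, $\overline p_d-\underline p_d\le Cd^{-1+\eta}$ for every $x_0\in\X$.
\end{theorem}

\subsection{Optimality of the Exponent}

\noindent\textbf{Intuition for Theorem~\ref{thm:lower}.}
For a nearly exact barrier, $\LL v$ is close to $-\partial_au^*$ inside the target and to $-\partial_bu^*$ outside it, after averaging over the clocks. These two quantities differ on $\partial\T$. A polynomial of degree $d$ cannot approximate a jump in $L^1$ with error $o(1/d)$.

\begin{theorem}[Lower Bound on the Error]\label{thm:lower}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and let $0<K<H$. There is $c>0$ such that, for all $d\ge1$, every upper or lower barrier $v$ that is a polynomial of degree at most $d$ satisfies
\[
|v(x_0,0,0)-p(x_0)|\ge c/d .
\]
Consequently, $\overline p_d-p(x_0)=d^{-1+o(1)}$ and $p(x_0)-\underline p_d=d^{-1+o(1)}$.
\end{theorem}

This bound does not use the SOS structure. No other method of checking the barrier inequalities can improve the exponent for polynomial two-clock barriers.

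\section{Examples}\label{sec:ex}

The comparisons below are analytic. The first two use the systems of \cite{XO} with $\X=(-1,1)$. That paper states the safe set only for its first system, and we keep it for the second. Both systems satisfy Assumption~\ref{as:1} with quadratic $g,h$, and Assumption~\ref{as:2} with $U=(0,1)$ when $x_0\in(0,1)$. So both of our bounds converge to $p(x_0)$ with error $d^{-1+o(1)}$.

\begin{example}
Let $dX=(15X^3-5X)\,dt+X\,dW$, $\T=[-0.1,0.1]$, $K=2$ and $H=10$. We take $x_0=0.1$ in place of the value $0.5$ used in \cite{XO}. The process can reach $1$ before time $K$, so $p(x_0)<1$. Since $\LL w(0)=0$, condition (D) forces $\beta\ge\lambda w(0)\ge\lambda$. Also $w(x_0)\ge1$. Every bound obtained from (D) is therefore at least $e^{\lambda(H-K)}>1$.
\end{example}

\begin{example}
Let $dX=(X^3-5X)\,dt+X\,dW$, $\T=[0.1,0.5]$, $K=0.1$, $H=5$ and $x_0=0.9$, so that $p(x_0)>0$. The process stays positive, and $\LL x\le-0.4\cdot1_\T(x)$ on $(0,1)$. Hence $\E_xO(\infty)\le2.5=H/2$ for all $x\in(0,1)$.

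\emph{Condition \textup{(A1)} gives no positive bound.} Under (A1), the process $e^{-\lambda B_t}w(X_{t\wedge\ts})+|\beta|\int_0^te^{-\lambda B_s}ds$ is a submartingale, and $B_t\to\infty$. Writing $ds=dB_s+dA_s$ gives $w(x_0)\le|\beta|(1/\lambda+H/2)$. Since $\delta_1\ge e^{-\lambda H}w(x_0)$, the numerator of $v_{\rm A1}(x_0,0,0)$ is at most
\[
|\beta|\big[(1/\lambda+H/2)(1-e^{-\lambda H})-H\big]\le0 .
\]
The last step is the inequality $\tanh y\le y$ at $y=\lambda H/2$. With this safe set, the value $0.6570$ reported for (A1) in \cite[Table II]{XO} thus cannot come from an exactly feasible certificate. There $1-\delta_1\approx5\cdot10^{-5}$, so solver tolerance is a plausible cause. The soundness of (A1) is not affected.

\emph{Condition \textup{(A2)} stays away from $p(x_0)$.} Under (A2), the process $e^{\lambda(A_t-B_t)}w(X_{t\wedge\ts})-\beta\int_0^te^{-\lambda s}ds$ is a submartingale. If $\lambda<0.4$, then $\E e^{\lambda O(\infty)}<\infty$ by Proposition~\ref{prop:tools}(b). Dominated convergence gives $w(x_0)+\beta/\lambda\le0$, so the bound is not positive. If $\lambda\ge0.4$, note that $v_{\rm A2}\le e^{-\lambda b}$ on $S_3$. The bound is then at most $\E[e^{-0.4B_\tau};O(H)\ge K]$. This number is smaller than $p(x_0)$, because $x_0\notin\T$ forces $B_\tau>0$.
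\end{example}

\begin{example}
Transversality cannot simply be dropped from Theorem~\ref{thm:rate}. Let $dX=dt$, $\X=(-1,3)$, $\T=[0,1]$, $K=1$ and $H=2$. Then $p(0)=1$, while $p(x)=0$ for $x>0$. By continuity, every lower barrier has $v(0,0,0)\le0$.
\end{example}

\section{Conclusion}\label{sec:con}

Two-clock barriers contain the certificates of \cite{XO} at the price of two more variables, and they need no search over $\lambda$ and $M$. For polynomial data with transversal noise, their SOS bounds converge at rate $d^{-1+\eta}$ for every $\eta>0$. Under local ellipticity the exponent cannot be improved. We have not decided whether the factor $d^\eta$ can be removed, our constants are not explicit, and we report no numerical experiments. The proof of Theorem~\ref{thm:lower} suggests that separate polynomials on the two sides of $\partial\T$ might converge faster.

\begin{thebibliography}{99}\small
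\bibitem{BR} F. Bach, A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. SIAM J. Optim. 33 (2023), 2137--2159.
\bibitem{BBL} T. Bagby, L. Bos, N. Levenberg. Multivariate simultaneous approximation. Constr. Approx. 18 (2002), 569--577.
\bibitem{KMMS} A. Bahari Kordabad, R. Majumdar, M. H. Mamduhi, S. Soudjani. Complete certificates for temporal specifications on stochastic differential equations. arXiv:2611.41713.
\bibitem{DS} Yu. A. Davydov, Sun Xian-Go. On the absolute continuity of distributions for occupation times. J. Math. Sci. 88 (1998), 13--21.
\bibitem{dKV} E. de Klerk, J. Vera Lizcano. The link between 1-norm approximation and effective Positivstellens\"atze for the hypercube. arXiv:2404.04190.
\bibitem{Friedman} A. Friedman. Partial Differential Equations of Parabolic Type. Prentice-Hall, 1964.
\bibitem{FT} G. Fusai, A. Tagliani. Pricing of occupation time derivatives: continuous and discrete monitoring. J. Comput. Finance 5 (2001).
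\bibitem{GdKV} S. Gribling, E. de Klerk, J. Vera. Revisiting the convergence rate of the Lasserre hierarchy for polynomial optimization over the hypercube. Preprint, 2025.
\bibitem{HJV} D. Henrion, M. Junca, M. Velasco. Moment-SOS hierarchy and exit time of stochastic processes. arXiv:2101.06009.
\bibitem{Khas} R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. Theory Probab. Appl. 4 (1959), 309--318.
\bibitem{Kunita} H. Kunita. Stochastic Flows and Stochastic Differential Equations. Cambridge University Press, 1990.
\bibitem{Kushner} H. J. Kushner. Stochastic Stability and Control. Academic Press, 1967.
\bibitem{LPZ} J. B. Lasserre, T. Prieto-Rumeau, M. Zervos. Pricing a class of exotic options via moments and SDP relaxations. Math. Finance 16 (2006).
\bibitem{Levy} P. L\'evy. Sur certains processus stochastiques homog\`enes. Compositio Math. 7 (1939), 283--339.
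\bibitem{NS} J. Nie, M. Schweighofer. On the complexity of Putinar's Positivstellensatz. J. Complexity 23 (2007), 135--150.
\bibitem{PJP} S. Prajna, A. Jadbabaie, G. J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. IEEE Trans. Automat. Control 52 (2007), 1415--1428.
\bibitem{RY} D. Revuz, M. Yor. Continuous Martingales and Brownian Motion, 3rd ed. Springer, 1999.
\bibitem{SS} P. Salminen, D. Stenlund. On occupation times of one-dimensional diffusions. arXiv:1911.10839.
\bibitem{ST} C. Schlosser, M. Tacchi. Specialized effective Positivstellens\"atze for improved convergence rates of the moment-SOS hierarchy. arXiv:2403.05934.
\bibitem{STL} C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.
\bibitem{WBZO} P. Wang, J. Bai, M. Zhang, C.-H. L. Ong. Quantitative verification of omega-regular properties in probabilistic programming. arXiv:2512.21596.
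\bibitem{XueRA} B. Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification. arXiv:2609.23981.
\bibitem{XueFH} B. Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification. arXiv:2611.04888.
\bibitem{XO} B. Xue, C.-H. L. Ong. Quantitative verification of finite-time constrained occupation measures for continuous-time stochastic systems. arXiv:2604.19014.
\bibitem{XWO} B. Xue, P. Wang, C.-H. L. Ong. Quantitative verification of constrained occupation time for stochastic discrete-time systems. arXiv:2604.17902.
\end{thebibliography}

\section*{Appendix}

\subsection*{The proof of Proposition~\ref{prop:embed}}

On $\X$, the drift hypotheses give
\begin{gather*}
e^{\lambda K}\A v_{\rm D}\le\beta(e^{\lambda a}-e^{\lambda(a+b)})\le0,\qquad
(1-\delta_1)\A v_{\rm A1}\ge|\beta|(1-e^{-\lambda b})\ge0,\\
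(e^{\lambda K}-\delta_2)\A v_{\rm A2}\ge\beta e^{-\lambda b}(e^{\lambda a}-e^{-\lambda a})\ge0.
\end{gather*}
The conditions on $S_1$ and $S_2$ follow by continuity. The conditions on $S_3$ follow from the bounds on $w$ in $\T$. Also $v_{\rm D}\ge0$ on $Q$, and $v_{\rm A1}\le0$ when $b=J$.

On $S_5$, (A1) gives $w\le|\beta|/\lambda$. Hence
$e^{-\lambda b}w=e^{-\lambda J}w+(e^{-\lambda b}-e^{-\lambda J})w\le\delta_1+|\beta|(J-b)$, and $v_{\rm A1}\le0$.

On $S_5$, (A2) gives $w\le-\beta/\lambda$, so $v_{\rm A2}\le0$. The same inequality shows that $\beta/\lambda\le M$. At $b=J$, the numerator of $v_{\rm A2}$ is therefore at most $Me^{-\lambda J}(e^{\lambda a}+e^{-\lambda a}-e^{-\lambda K}-e^{\lambda K})\le0$. \qed

\subsection*{The proof of Theorem~\ref{thm:complete}}

Choose smooth $g,h$ such that $g>0$ exactly on $\X$, $g<0$ exactly off $\overline\X$, $h>0$ exactly on $\intr\T$, and $h<0$ exactly off $\T$. This is possible because every closed set is the zero set of a nonnegative smooth function. Under Assumption~\ref{as:1}, take the given polynomials. In both cases the lists $\mathbf q_i$ describe the sets $S_i$.

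Let $D=[-R,R]^{n+2}$. Multiply $f$ and $\sigma$ by a smooth compactly supported function equal to $1$ near $[-R,R]^n$. This changes neither $O$, $O_\pm$ nor $\LL$ on $D$. A large closed ball of $\R^n$ is now invariant, and level sets of $g$ and $h$ are taken inside it. Below, $\eps>0$ is small and constants do not depend on it.

\textbf{Step 1: The Blurred Problem.}
Let $\vartheta$ be the smooth function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has derivative proportional to $e^{-1/(y(1-y))}$ on $(0,1)$. Put $\vartheta_+(y)=\vartheta(y/\eps+2)$ and $\vartheta_-(y)=\vartheta(y/\eps-1)$. These rise from $0$ to $1$ on $[-2\eps,-\eps]$ and $[\eps,2\eps]$, respectively. For each sign, define
\[
\chi=\vartheta_\pm(h),\qquad V=\eps^{-4}(1-\vartheta_\pm(g)),\qquad\phi(a)=\vartheta_\pm(a-K),\qquad\psi(t)=\vartheta_\pm(H-t).
\]
Let $I_s=\int_0^s\chi(X^x_r)\,dr$ and $\Lambda_s=\int_0^sV(X^x_r)\,dr$. Let $\zeta\ge0$ be a random time with $\PP(\zeta>s\mid X)=\psi(t+s)e^{-\Lambda_s}$ for $s\ge0$. Define $u=u_\pm$ by
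\begin{equation}\label{eq:u}
u(x,a,t)=\E\,\phi(a+I_\zeta)=\phi(a)+\E\int_0^\infty e^{-\Lambda_s}\psi(t+s)\phi'(a+I_s)\chi(X^x_s)\,ds .
\end{equation}
Then $0\le u\le1$ and $u$ is nondecreasing in $a$. By Proposition~\ref{prop:tools}(a), we may differentiate under the expectation any number of times, so $u$ is smooth. By the Markov property,
\[
e^{-\Lambda_s}(u-\phi)(X_s,a+I_s,t+s)+\int_0^se^{-\Lambda_r}\psi(t+r)\phi'(a+I_r)\chi(X_r)\,dr
\]
has constant expectation in $s$. Applying It\^o's formula and letting $s\downarrow0$ gives
\begin{equation}\label{eq:pde}
(\partial_t+\LL+\chi\partial_a)u=V(u-\phi)+(1-\psi)\phi'\chi .
\end{equation}

\textbf{Step 2: Fast Killing.}
By Doob's inequality, $g(X)$ moves by more than $\eps/2$ within time $\eps^3$ after a given stopping time with probability at most $C\eps$. If $V(X)=\eps^{-4}$ throughout such an interval, then $\zeta$ outlasts it with conditional probability at most $e^{-1/\eps}$.

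For the lower sign, we have $V=\eps^{-4}$ and $\chi=0$ on $\{g\le\eps\}$, and $\phi=0$ on $(-\infty,K+\eps]$. Hence there is $C_0\ge1$ with
\begin{equation}\label{eq:bdry}
u_-(x,a,t)\le C_0\eps\qquad\text{if }g(x)\le\eps/2\text{ and }a\le K+\eps .
\end{equation}

\textbf{Step 3: The Barrier Inequalities.}
Put $\Delta=C_0\eps(3+H-a-b)$ and $v_\pm(x,a,b)=u_\pm(x,a,a+b)\pm\Delta$. Consider the enlarged set $\{z\in D:q(z)\ge-\eps/2\text{ for all }q\in\mathbf q_i\}$. On it, $\Delta\ge2C_0\eps$ and
\begin{equation}\label{eq:table}
\begin{array}{c|c|c}
i&F_i[v_+]&-F_i[v_-]\\\hline
1&C_0\eps&(1-\chi)\partial_au+Vu+C_0\eps\\
2&\chi\partial_au+C_0\eps&Vu+C_0\eps\\
3&\Delta&1-u+\Delta\\
4&u+\Delta&\Delta\\
5&u+\Delta&\Delta-u
\end{array}
\end{equation}
For the upper sign, $V=0$ and $\psi=1$ on these sets, so the right side of \eqref{eq:pde} vanishes. In addition, $\chi=1$ for $i=1$ and $u=1$ for $i=3$. For the lower sign, $\phi=\phi'=0$, so the right side of \eqref{eq:pde} is $Vu$. In addition, $\chi=0$ for $i=2$. For $i=4$ we have $\zeta\le(H-\eps-a-b)^+\le(K-a)^+$, so $u=0$. This proves \eqref{eq:table}.

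Every entry of \eqref{eq:table} is at least $C_0\eps$, the last one by \eqref{eq:bdry}. So $v_+$ and $v_-$ are an upper and a lower barrier, and so are all polynomials sufficiently close to them in $C^2(D)$.

\textbf{Step 4: The Values.}
Let $\theta(y)=\inf\{s\ge0:g(X_s)\le y\}$ and
\[
O^\eps_-=\int_0^{H\wedge\theta(2\eps)}1_{\{h(X_s)\ge2\eps\}}\,ds,\qquad
O^\eps_+=\int_0^{H\wedge\theta(-3\eps)}1_{\{h(X_s)\ge-2\eps\}}\,ds .
\]
Take $a=t=0$. For the lower sign, $\zeta\ge(H\wedge\theta(2\eps))-2\eps$, so $I_\zeta\ge O^\eps_--2\eps$. For the upper sign, Step 2 at time $\theta(-3\eps)$ shows that $\zeta\le(H\wedge\theta(-3\eps))+2\eps$ outside an event of probability $C\eps$, and then $I_\zeta\le O_+^\eps+2\eps$. Uniformly in $x\in\X$, we obtain
\begin{equation}\label{eq:values}
v_-(x,0,0)\ge\PP_x(O_-^\eps\ge K+4\eps)-C\eps,\qquad
v_+(x,0,0)\le\PP_x(O_+^\eps\ge K-4\eps)+C\eps .
\end{equation}
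As $\eps\downarrow0$, we have $\theta(2\eps)\uparrow\ts$ and $\theta(-3\eps)\downarrow\overline\tau$. Thus $O^\eps_-\uparrow O_-$ and $O_+^\eps\downarrow O_+$. The two events in \eqref{eq:values} converge monotonically to $\{O_->K\}$ and $\{O_+\ge K\}$. With Proposition~\ref{prop:tools}(d), this proves the first two claims. The last claim holds because the law of $O(H)$ has at most countably many atoms. \qed

\subsection*{The proof of Theorem~\ref{thm:arcsine}}

\textbf{Step 1: Reduction to a Scalar Process.}
The function $\tilde h=h/(h^2+|\sigma^\top\nabla h|^2)^{1/2}$ is smooth, and $|\sigma^\top\nabla\tilde h|=1$ on its zero set. Since $\nabla\tilde h\ne0$ there, $\big||\sigma^\top\nabla\tilde h|^2-1\big|\le C|\tilde h|$ on $\overline\X$. Also $\max_{\partial\X}\tilde h<0$. Hence $Y_t=\tilde h(X_{t\wedge\ts})$ satisfies $dY_t=\mu_t\,dt+dM_t$, where $M$ is a continuous martingale with $d\langle M\rangle_t=\nu_t\,dt$, and
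\begin{equation}\label{eq:Y}
|\mu_t|\le\Gamma,\qquad0\le\nu_t\le\Gamma,\qquad|\nu_t-1|\le\Gamma|Y_t|
\end{equation}
for a constant $\Gamma\ge1$, both before and after $\ts$. By the occupation times formula, $Y$ spends zero time at $0$. So $A_t$ and $B_t$ are the times that $Y$ spends above and below $0$. From now on, constants depend only on $\Gamma$ and $H$.

\textbf{Step 2: A Supersolution.}
We construct a smooth function $G(s,y)$ on $(0,(1+6\Gamma)H]\times\R$, even in $y$, with
\begin{equation}\label{eq:G}
s^{-1/2}e^{-y^2/(2s)}\le G\le Cs^{-1/2},\qquad
\mathcal DG:=\partial_sG-\mu\,\partial_yG-\tfrac\nu2\,\partial_y^2G\ge0
\end{equation}
for all numbers $\mu,\nu,y$ that satisfy the inequalities \eqref{eq:Y}. Put $\xi=y/\sqrt s$, $\gamma=1/(4\Gamma)$, $G_0=s^{-1/2}e^{-\xi^2/2}$ and $G_1=e^{-\gamma\xi^2}$. Differentiation gives
\[
|\mathcal DG_0|=\Big|\frac{(1-\nu)(\xi^2-1)}{2s}+\frac{\mu\xi}{\sqrt s}\Big|G_0\le\frac{\Gamma|\xi|(3+\xi^2)}{2s}e^{-\xi^2/2}\le\frac{C_1}sG_1
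\]
and
\[
\mathcal DG_1=\frac\gamma s\big[(1-2\gamma\nu)\xi^2+\nu+2\mu y\big]G_1
\ge\frac\gamma s\Big[\frac{\xi^2}2+1-3\Gamma\sqrt s\,|\xi|\Big]G_1
\ge\Big[\frac\gamma s-\frac{9\gamma\Gamma^2}2\Big]G_1 .
\]
Therefore $G=e^{9\gamma\Gamma^2s/2}(G_0+C_1G_1/\gamma)$ satisfies \eqref{eq:G}.

\textbf{Step 3: A Product Supermartingale.}
Let $\bar a_t=K-A_t$ and $\bar b_t=J-B_t$, and let $\theta$ be the first time at which $\min(\bar a_t,\bar b_t)=2r$. Since $\bar a_t+\bar b_t=H-t$, we have $0<\theta<H$. For $t\le\theta$, set
\[
N_t=G(\bar a_t+6\Gamma r,Y_t^+)\;G(\bar b_t+6\Gamma r,Y_t^-).
\]
Apply the formulas of Tanaka and It\^o to each factor. The local time terms vanish because $\partial_yG(s,0)=0$. The drift of the first factor is $-1_{\{Y>0\}}\mathcal DG\le0$. The second factor is treated in the same way with $-Y$ in place of $Y$. The two martingale parts are carried by $\{Y>0\}$ and $\{Y<0\}$, so their covariation is zero. Hence $N$ is a bounded supermartingale, and
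\begin{equation}\label{eq:N}
\E N_\theta\le N_0\le C/\sqrt{KJ}.
\end{equation}

\textbf{Step 4: The Path after $\theta$.}
Let $\mathcal E=\{|O(H)-K|\le r\}$, on which $|\bar a_H|=|\bar b_H|\le r$. By \eqref{eq:N}, it suffices to prove $\PP(\mathcal E\mid\mathcal F_\theta)\le CrN_\theta$. Replacing $Y$ by $-Y$ preserves \eqref{eq:Y} and exchanges the clocks. We may therefore assume $\bar b_\theta=2r\le\bar a_\theta$, and then $Y_\theta\le0$. On $\mathcal E$, during $[\theta,H]$, the process spends at most $3r$ time units below $0$ and at least $\alpha:=\bar a_\theta/2$ above $0$. This has two consequences.

First, $Y$ must reach $0$ by time $\theta+3r$. By the exponential martingale inequality, this has conditional probability at most
\[
\exp\Big(-\frac{((|Y_\theta|-3\Gamma r)^+)^2}{6\Gamma r}\Big)\le C\exp\Big(-\frac{Y_\theta^2}{12\Gamma r}\Big).
\]

Second, from its first zero at or after $\theta$, the process must spend time $\alpha$ above $0$ before it spends time $4r$ below $0$. Condition on the past at that zero, and let $A',B'$ be the clocks restarted there. Put $\rho=\sqrt{\alpha/H}/(8\Gamma)\le1/(8\Gamma)$, and stop as soon as $Y=\rho$, $A'=\alpha$ or $B'=4r$. Consider the $C^1$ function
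\[
w(y)=\sqrt r\,e^{y/\sqrt r}\quad(y\le0),\qquad w(y)=\sqrt r+y-\frac{y^2}{2\rho}\quad(0\le y\le\rho).
\]
On $(0,\rho)$ we have $\nu\ge7/8$, so the drift of $w(Y)$ is at most $\Gamma-7/(16\rho)\le-1/(4\rho)$. Below $0$ it is at most $C/\sqrt r$. At the stopping time, the nonnegative variable $w(Y)+A'/(4\rho)$ therefore has expectation at most $C\sqrt r$. On $\mathcal E$ we stop with $Y=\rho$ or $A'=\alpha$, so this variable is at least $\min(\rho/2,\alpha/(4\rho))\ge c\sqrt\alpha$. By Markov's inequality, this has probability at most $C\sqrt{r/\alpha}$.

Multiplying the two estimates and using the lower bound in \eqref{eq:G}, we get
\[
\PP(\mathcal E\mid\mathcal F_\theta)\le C\sqrt{r/\bar a_\theta}\;e^{-Y_\theta^2/(12\Gamma r)}\le CrN_\theta .
\]
This proves the theorem. \qed

\subsection*{The proof of Theorem~\ref{thm:rate}}

We keep the cutoff and the notation from the proof of Theorem~\ref{thm:complete}. We first isolate the algebraic part of the argument.

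\begin{lemma}\label{lem:sos}
Let $\mathbf q=(q_1,\dots,q_l)$ be a list of polynomials that includes $R^2-|z|^2$, and let $k\ge2$ and $C_1\ge1$. There is $C_2$ such that the following holds for all $\kappa\in(0,1]$ and all integers $\ell\ge\max(1/\kappa,\max_j\deg q_j)$. Suppose that $F\in C^k(D)$ satisfies, for $|\alpha|\le k$,
\begin{enumerate}
\item[(i)] $|\partial^\alpha F|\le C_1\kappa^{-2-|\alpha|}$ on $D$;
\item[(ii)] $F>0$ and $|\partial^\alpha F|\le C_1\kappa^{-|\alpha|}F$ on $D\cap\{\min_jq_j\ge-\kappa\}$.
\end{enumerate}
Then every polynomial $P$ of degree at most $3\ell$ satisfies
\[
P+C_2\,\ell^{\,n+2}\big(\|P-F\|_{C^0(D)}+\kappa^{-3}(\ell\kappa)^{-k}\big)\in\mathcal M_{6\ell}(\mathbf q).
\]
\end{lemma}

\begin{proof}
Let $\gamma_j=\frac\pi2\vartheta(-1-2q_j/\kappa)$. Put $\omega_0=\prod_j\cos\gamma_j$ and $\omega_j=\sin\gamma_j\prod_{i<j}\cos\gamma_i$ for $j\ge1$. Then $\sum_{j\ge0}\omega_j^2=1$ and $|\partial^\alpha\omega_j|\le C\kappa^{-|\alpha|}$. The function $\omega_0$ is supported in $\{\min_jq_j\ge-\kappa\}$, and $\omega_j$ is supported in $\{q_j\le-\kappa/2\}$ for $j\geq1$.

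Let $M=4C_1\kappa^{-3}$. On $\{q_j\le-\kappa/2\}$, (i) gives $F-Mq_j\ge C_1\kappa^{-2}$, and hence $|\partial^\alpha(F-Mq_j)|\le C\kappa^{-|\alpha|}(F-Mq_j)$. On $D$ we have the identity
\[
F=\big(\omega_0\sqrt F\big)^2+\sum_{j\ge1}\big(\omega_j\sqrt{F-Mq_j}\big)^2+\sum_{j\ge1}q_j\big(\sqrt M\,\omega_j\big)^2,
\]
where each product is taken to be zero off the support of its factor $\omega_j$. By the chain rule, each function being squared has $\partial^\alpha$-derivative at most $C\kappa^{-3/2-|\alpha|}$ in absolute value, for $|\alpha|\le k$. Replace each of them by its approximation of degree $\ell$ from Proposition~\ref{prop:tools}(d). This gives $\Sigma\in\mathcal M_{3\ell}(\mathbf q)$ with $\|F-\Sigma\|_{C^0(D)}\le C\kappa^{-3}(\ell\kappa)^{-k}$.

Expand $P-\Sigma=\sum_{|\alpha|\le3\ell}c_\alpha T_\alpha$ in the products of Chebyshev polynomials $T_\alpha=\prod_iT_{\alpha_i}(z_i/R)$. By orthogonality, $|c_\alpha|\le2^{n+2}\|P-\Sigma\|_{C^0(D)}$. We have
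\[
2(1\pm T_\alpha)=(1\pm T_\alpha)^2+\sum_i\big(1-T_{\alpha_i}(z_i/R)^2\big)\prod_{j<i}T_{\alpha_j}(z_j/R)^2 .
\]
Each $1-T_{\alpha_i}(z_i/R)^2$ is a square times $R^2-z_i^2=(R^2-|z|^2)+\sum_{j\ne i}z_j^2$. Thus $1\pm T_\alpha\in\mathcal M_{6\ell}(\mathbf q)$, and so $P-\Sigma+\sum_\alpha|c_\alpha|\in\mathcal M_{6\ell}(\mathbf q)$. The sum has $O(\ell^{n+2})$ terms, which proves the lemma.
\end{proof}

It suffices to fix $\eta\in(0,1/4)$ and to prove the theorem with exponent $-1+3\eta$. Let $s_0=H+2R+1$, so that $\zeta\le s_0$ whenever $|t|\le2R$. By Assumption~\ref{as:1} and compactness, there is $\rho\in(0,\min_\T g)$ such that $|\sigma^\top\nabla g|\ge c$ on $\{|g|\le\rho\}$ and $|\sigma^\top\nabla h|\ge c$ on $\{|h|\le\rho\}$.

\textbf{Step 1: Time Spent near $\partial\T$.}
Let $N_\eps=\int_0^{s_0}1_{\{|h(X_s)|\le2\eps\}}ds$. Choose a smooth convex $w$ with $w''\ge1$ on $[-2\eps,2\eps]$ and $|w'|\le3\eps$. It\^o's formula for $w(h(X))$ gives $\E_xN_\eps\le C\eps$ for every $x$ in the invariant ball. By Proposition~\ref{prop:tools}(b),
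\begin{equation}\label{eq:layer}
\E_x(N_\eps/\eps)^j\le j!\,C^j\qquad(j\ge1).
\end{equation}

\textbf{Step 2: The Cost of Blurring.}
For a large constant $\lambda$, the function $1-e^{-\lambda(g+3\eps)}$ has nonpositive drift on $\{|g|\le\rho\}$. Its value at time $\theta(2\eps)$ is at most $5\lambda\eps$. By optional stopping, $g(X)$ reaches $\rho$ between the times $\theta(2\eps)$ and $\theta(-3\eps)$ with probability at most $C\eps$. For small $\eps$ we have $\{h\ge-2\eps\}\subset\{g>\rho\}$. Outside this event, therefore, $O_+^\eps-O_-^\eps\le N_\eps$.

By \eqref{eq:layer}, $\PP_x(N_\eps>\eps^{1-\eta})\le C\eps$. Since $O_-^\eps\le O(H)\le O_+^\eps$, the bounds \eqref{eq:values} and Theorem~\ref{thm:arcsine} give
\begin{equation}\label{eq:gap}
v_+(x,0,0)-v_-(x,0,0)\le C\eps+\PP_x\big(|O(H)-K|\le5\eps^{1-\eta}\big)\le C\eps^{1-\eta}\qquad(x\in\X).
\end{equation}

\textbf{Step 3: Relative Derivative Bounds.}
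We consider functions of $(x,a,t)\in[-R,R]^{n+1}\times[-2R,2R]$. They may be random and may depend on $\eps$ and on $s\in[0,s_0]$. The letter $\Xi$ denotes a nonnegative random variable, changing from line to line, each of whose moments is bounded uniformly in $(x,a,t,s,\eps)$. Call a smooth function $F\ge0$ \emph{slow} if $F\le\eps^{-c_0}$ for some constant $c_0$ and if, for all $\alpha\ne0$, $\delta>0$ and $j\ge1$, there is a $\Xi$ with
\begin{equation}\label{eq:slow}
|\partial^\alpha F|\le\Xi\,\eps^{-|\alpha|-\delta}(F+\eps^j).
\end{equation}

Since $\delta$ and $j$ are arbitrary, slow functions are closed under sums, products and multiplication by powers of $\eps$. They are closed under expectation, because
\[
\E[\Xi F]\le\eps^{-\delta}\,\E F+\eps^{-c_0}\,\E[\Xi;\Xi>\eps^{-\delta}]
\]
and the last term is $O(\eps^j)$ for every $j$. For deterministic slow functions $\Xi$ can be taken constant, so their integrals over $s\in[0,s_0]$ are slow too. We claim that
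\begin{equation}\label{eq:claim}
\chi,\quad1-\chi,\quad V,\quad u,\quad1-u,\quad\partial_au\qquad\text{are slow.}
\end{equation}

Let $\Phi\in\{\vartheta,1-\vartheta,\vartheta'\}$. At an endpoint of its support, $\Phi$ vanishes to infinite order, while $\Phi^{(i)}/\Phi$ grows at most like a negative power of the distance to that endpoint. Hence $|\Phi^{(i)}|\le C_{i,\delta}\Phi^{1-\delta}$ for $\delta\in(0,1)$. Moreover,
\begin{equation}\label{eq:power}
y^{1-\delta}\le\eps^{-j\delta}(y+\eps^j)\qquad(y\ge0).
\end{equation}
By the chain rule, $\Phi(Y)$ is therefore slow whenever $|\partial^\alpha Y|\le\Xi\eps^{-|\alpha|}$ for all $\alpha\ne0$.

By Proposition~\ref{prop:tools}(a), this criterion applies when $Y$ equals $h(X^x_s)/\eps$, $g(X_s^x)/\eps$ or $(H-t-s)/\eps$, up to an additive constant. In these cases $\Xi$ is a polynomial in suprema of derivatives of the flow, so it does not depend on $s$. The criterion also applies to $(a+I_s-K)/\eps$. Indeed, the derivatives of $\chi$ vanish outside $\{|h|\le2\eps\}$, so \eqref{eq:layer} gives
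\[
|\partial^\alpha I_s|\le\Xi\,\eps^{-|\alpha|}N_\eps\le\Xi\,\eps^{1-|\alpha|}\qquad(\alpha\neq0).
\]

Next, integrating \eqref{eq:slow} for $V(X_r^x)$ over $r\le s$ gives $|\partial^\alpha\Lambda_s|\le\Xi\eps^{-|\alpha|-\delta}(1+\Lambda_s)$. Consequently,
\[
|\partial^\alpha e^{-\Lambda_s}|\le\Xi\,\eps^{-|\alpha|(1+\delta)}(1+\Lambda_s)^{|\alpha|}e^{-\Lambda_s}\le\Xi\,\eps^{-|\alpha|(1+\delta)}\big(e^{-\Lambda_s}\big)^{1-\delta},
\]
and $e^{-\Lambda_s}$ is slow by \eqref{eq:power}.

Finally, $u$, $1-u$ and $\partial_au$ are equal to $\E\Psi(a+I_\zeta)$ with $\Psi=\phi$, $1-\phi$ and $\phi'$, respectively. By the definition of $\zeta$,
\[
\E\Psi(a+I_\zeta)=(1-\psi(t))\Psi(a)+\int_0^{s_0}\E\Big[\Psi(a+I_s)\big(-\psi'(t+s)+\psi(t+s)V(X_s^x)\big)e^{-\Lambda_s}\Big]ds .
\]
Every factor on the right is nonnegative and slow. This proves \eqref{eq:claim}.

\textbf{Step 4: Passing to SOS Barriers.}
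For large $d$, set
\[
\ell=\lfloor d/6\rfloor,\qquad\eps=\ell^{-1+2\eta},\qquad\kappa=\ell^{-1+\eta},\qquad k=\lceil(n+7)/\eta\rceil .
\]
Then $\kappa\le\eps^{1+\eta}<\eps/2$. Every deterministic slow function $F$ thus satisfies
\begin{equation}\label{eq:rel}
|\partial^\alpha F|\le C_\alpha\kappa^{-|\alpha|}(F+\eps).
\end{equation}
In particular, $|\partial^\alpha v_\pm|\le C_\alpha\kappa^{-|\alpha|}$ on $D$. So the functions $\pm F_i[v_\pm]$ satisfy (i) of Lemma~\ref{lem:sos}, with $C_1$ independent of $d$.

They also satisfy (ii). Since $\kappa<\eps/2$, the identities \eqref{eq:table} hold on a neighborhood in $D$ of the set in (ii). By \eqref{eq:claim}, each entry other than $\Delta-u$ is a slow function plus $C_0\eps$ or $\Delta$, and \eqref{eq:rel} applies. For the remaining entry, \eqref{eq:bdry} and \eqref{eq:rel} give $\Delta-u\ge C_0\eps$ and $|\partial^\alpha u|\le C_\alpha\kappa^{-|\alpha|}\eps$.

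By Proposition~\ref{prop:tools}(d), there are polynomials $P_\pm$ of degree at most $\ell$ with $\|P_\pm-v_\pm\|_{C^2(D)}\le C\kappa^{-2}(\ell\kappa)^{-k}$. The polynomials $F_i[P_\pm]$ have degree at most $3\ell$ for large $\ell$. Apply Lemma~\ref{lem:sos} with $F=\pm F_i[v_\pm]$ and $P=\pm F_i[P_\pm]$. The constant added in that lemma is at most $C\ell^{n+5-k\eta}\le C\ell^{-2}\le\eps$. Hence $\pm F_i[P_\pm]+\eps\in\mathcal M_d(\mathbf q_i)$.

Let $\overline v=P_++\eps(1+H-a-b)$ and $\underline v=P_--\eps(1+H-a-b)$. This correction adds $\eps$ to $\pm F_i$ for $i=1,2$, and it adds $\eps+\eps(K-a)+\eps(J-b)$ for $i=3,4,5$. So $\overline v$ and $\underline v$ are SOS barriers of degree $d$. By \eqref{eq:gap}, their difference at $(x,0,0)$ is at most $C\eps^{1-\eta}\le Cd^{-1+3\eta}$. \qed

\subsection*{The proof of Theorem~\ref{thm:lower}}

Fix $x^*\in U\cap\partial\T$ and a closed ball $D_0\subset U$ centered at $x^*$. Let $\Pi=(K/2,K)\times(J/2,J)$. Let $\mathfrak m$ be the measure defined by $\int\Phi\,d\mathfrak m=\E_{x_0}\int_0^\tau\Phi(Z_t)\,dt$.

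\textbf{Step 1: Small Error Forces Small Residuals.}
Let $v$ be an upper barrier and let $\gamma=|v(x_0,0,0)-p(x_0)|$. We have $\A v\le0$ and $v(Z_\tau)\ge1_{\{O(H)\ge K\}}$, so It\^o's formula gives $\int|\A v|\,d\mathfrak m\le\gamma$. Also $\E v(Z_{t\wedge\tau})\le v(x_0,0,0)$, while the Markov property gives
\[
p(x_0)=\E[u^*(Z_t);t<\tau]+\PP(O(H)\ge K,\ \tau\le t).
\]
Subtracting, we get $\E[(v-u^*)(Z_t);t<\tau]\le\gamma$. By Theorem~\ref{thm:sound}, the integrand is nonnegative. Therefore
\begin{equation}\label{eq:res}
\int\big(|\A v|+|v-u^*|\big)\,d\mathfrak m\le(1+H)\gamma .
\end{equation}
Reversing the signs gives \eqref{eq:res} for lower barriers.

\textbf{Step 2: $\mathfrak m$ Dominates a Multiple of Lebesgue Measure on $D_0\times\Pi$.}
Since $\nabla h(x^*)\ne0$, there are closed balls $D_1\subset U\cap\intr\T$ and $D_2\subset U\setminus\T$. Choose a smooth connected open set $U'$, with closure in $U$, that contains $x_0$ and the three balls. Put $\delta=\min(K,J)/8$. We keep only the paths that remain in $U'$ during the following five stages:
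\begin{enumerate}
\item run for time $\delta$ and end in the ball concentric with $D_1$ of half its radius;
\item run until the exit from $D_1$, which takes a time $s_1\in[\delta,H]$;
\item run for time $\delta$ and end in the ball concentric with $D_2$ of half its radius;
\item run until the exit from $D_2$, which takes a time $s_2\in[\delta,H]$;
\item run for a further time $s\in[\delta/2,\delta]$, over which we integrate.
\end{enumerate}
Stage 2 adds $(s_1,0)$ to the clocks, and stage 4 adds $(0,s_2)$. By Proposition~\ref{prop:tools}(c), in each of these two stages the joint law of the duration and the exit point is at least $c\,ds_i\otimes(\text{surface measure})$, uniformly in the starting point. The other three stages together add some $(a',b')$ with $a',b'\le3\delta$. A path that has stayed in $U'$ and whose clocks lie in $\Pi$ has not been stopped by $\tau$.

For $\Phi\ge0$ vanishing off $D_0\times\Pi$, the strong Markov property now gives
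\[
\int\Phi\,d\mathfrak m\ge c\int\mathfrak n(dx,da',db')\int_\delta^H\!\!\int_\delta^H\Phi(x,a'+s_1,b'+s_2)\,ds_1\,ds_2 .
\]
Here $\mathfrak n$ is built from stages 1, 3 and 5, with the last two started from the surface measures, so it does not depend on $s_1,s_2$. By Proposition~\ref{prop:tools}(c), its $x$-marginal is at least $c\,dx$ on $D_0$. Since $4\delta\le\min(K,J)/2$, the inner double integral equals $\int_\Pi\Phi(x,a,b)\,da\,db$. This proves the claim.

\textbf{Step 3: A Jump across $\partial\T$.}
Let $\omega\in C^\infty(\R^2)$ be positive on $\Pi$ and zero elsewhere. Define
\[
\Phi_1(x)=\int_\Pi u^*\,\partial_a\omega\,da\,db,\qquad\Phi_2(x)=\int_\Pi u^*\,\partial_b\omega\,da\,db,\qquad F=1_\T\Phi_1+(1-1_\T)\Phi_2 .
\]
For $(a,b)\in\Pi$, Theorem~\ref{thm:rate} with threshold $K-a$ and horizon $H-a-b$ shows that $u^*(\cdot,a,b)$ is a uniform limit of polynomials on $\X$. By dominated convergence, $\Phi_1$ and $\Phi_2$ are continuous.

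Substitute $y=K-a$ and $s=H-a-b$, and put $\tilde\omega(y,s)=\omega(K-y,J-s+y)$. Then $\partial_y\tilde\omega=(\partial_b-\partial_a)\omega$ and $\tilde\omega(0,s)=0$. Hence
\[
\Phi_2(x)-\Phi_1(x)=\int_0^H\!\!\int_0^\infty\PP_x(O(s)\ge y)\,\partial_y\tilde\omega\,dy\,ds=\E_x\int_0^H\omega(K-A_s,J-B_s)\,ds .
\]
For $0<s<\min(K,J)/2$, the process started at $x^*$ visits the interiors of both $D_1$ and $D_2$ before time $s$, without leaving $U'$, with positive probability. The last integrand is then positive. So $\Phi_2>\Phi_1$ near $x^*$.

Now let $v$ be a polynomial barrier of degree at most $d$ with error $\gamma$, and put $P=\LL\int_\Pi v\,\omega\,da\,db$. This is a polynomial in $x$ of degree at most $d+C$. Integration by parts gives
\[
\int_\Pi\omega\,\A v=P-1_\T\int_\Pi v\,\partial_a\omega-(1-1_\T)\int_\Pi v\,\partial_b\omega .
\]
By \eqref{eq:res} and Step 2,
\begin{equation}\label{eq:L1}
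\|P-F\|_{L^1(D_0)}\le C\gamma .
\end{equation}

\textbf{Step 4: Polynomials Cannot Resolve a Jump.}
We include a proof of the following classical fact. If $\varphi$ is bounded and measurable on $[-1,1]$ and has distinct one-sided limits at $0$, then
\begin{equation}\label{eq:jump}
\liminf_{N\to\infty}\ N\inf_{\deg P<N}\|\varphi-P\|_{L^1(-1,1)}>0 .
\end{equation}
Let $\mathcal K_N(t)=\sum_{|j|<N}(1-|j|/N)e^{ijt}$ be the Fej\'er kernel, which takes values in $[0,N]$. Put
\[
k_N(t)=\frac1N\sin(3Nt)\,\mathcal K_N(t)=\frac1N\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\sin((3N+j)t).
\]
Then $|k_N|\le1$, and $k_N$ is orthogonal to $P(\sin t)\cos t$ when $\deg P<N$. Therefore
\[
\Big|\int_{-\pi}^\pi\varphi(\sin t)\cos t\;k_N(t)\,dt\Big|\le2\|\varphi-P\|_{L^1(-1,1)} .
\]
Write $\varphi(\sin t)\cos t=c_1+c_2\operatorname{sign}t+r(t)$, where $c_2\ne0$, $r$ is bounded, and $r(t)\to0$ as $t\to0$. The constant $c_1$ contributes nothing to the integral. The term $r$ contributes at most $N^{-1}\int|r|\mathcal K_N=o(1/N)$. For a positive integer $j$, the integral $\int_{-\pi}^\pi\operatorname{sign}t\,\sin(jt)\,dt$ is $4/j$ if $j$ is odd and $0$ otherwise. Hence $\int\operatorname{sign}t\;k_N\,dt\ge c/N$, which proves \eqref{eq:jump}.

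\textbf{Step 5: Conclusion.}
Suppose that, along a sequence $d\to\infty$, there are polynomial barriers of degree at most $d$ with errors $o(1/d)$. Let $P_d$ be the corresponding polynomials in \eqref{eq:L1}. By Fubini's theorem and Fatou's lemma, $\liminf d\,\|P_d-F\|_{L^1(l\cap D_0)}=0$ for almost every line $l$ parallel to $\nabla h(x^*)$. Every such line that passes close enough to $x^*$ crosses $\partial\T$ transversally at an interior point of $D_0$ where $\Phi_1\ne\Phi_2$. So $F$ has a jump along it, which contradicts \eqref{eq:jump}.

The infimum of the error at degree $d$ is thus at least $c/d$ for all large $d$. It is nonincreasing in $d$, so the same holds for all $d\ge1$ with a smaller $c$. The last assertion of the theorem follows by combining this with Theorem~\ref{thm:rate}. \qed

\end{document}
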